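\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\At}{\mathsf{A}}
\newcommand{\Om}{\mathsf{O}}
\newcommand{\M}{\mathsf{M}}

\title{Attainable Knowledge and Omniscience without Unravelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized two kinds of knowledge in models where each piece of evidence is an equivalence relation: an S4 modality for what follows from finitely many pieces and an S5 modality for what follows from all of them. Their proof of strong completeness builds a forest whose edges are labeled by sets of its own nodes. This paper gives a short proof of the same theorem. The forest is replaced by an explicit model in which a world is a maximal consistent set paired with an almost constant function. Any infinite set can serve as the evidence set of this model.
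\end{abstract}

\section{Introduction}

Some questions can be settled by finitely many observations, while others are settled only by an infinite collection of observations taken together. Naumov and Tao~\cite{nt21} write $\At\phi$ (\emph{attainable knowledge}) if a finite part of the available evidence guarantees $\phi$, and $\Om\phi$ (\emph{omniscience}) if the entire evidence does. They prove that S4 for $\At$, S5 for $\Om$, and the axiom $\At\phi\to\Om\phi$ together form a sound and strongly complete system. In this paper we give a simpler proof of their theorem. It takes for granted only Lindenbaum's lemma and the Boolean properties of maximal consistent sets.

\subsection{The Original Proof}

The usual canonical model supplies one accessibility relation for each modality. The difficulty is to obtain both modalities from a single family of \emph{equivalence} relations, one through its finite intersections and the other through its full intersection.

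The only earlier proof that we know of is the original one, given in the 2017 and 2021 versions of~\cite{nt21}. It unravels the maximal consistent sets into a forest whose nodes are both the worlds and the pieces of evidence. An edge is labeled by a special symbol or by a finite set of nodes, so the forest has to be built by recursion on stages. In the 2021 version, the completeness argument uses eleven lemmas. Three of them move formulae along branches by induction, two show that no node occurs in one of its own labels, and two show that the forest is infinite.

None of these steps is needed below. The worlds are specified by two conditions, and indistinguishability is equality of the values of two functions at a point. Our completeness argument consists of three textbook observations (Lemmas~\ref{inclusions}, \ref{same} and~\ref{existence}), a one-step construction that provides counterexamples for both modalities (Lemma~\ref{overwrite}), and the truth lemma (Lemma~\ref{truth}).

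\subsection{Grand Hotel Example}\label{hotel}

Naumov and Tao illustrate their modalities with Hilbert's hotel, where a piece of evidence is a look into one of infinitely many rooms. Let $p$ say that every room is occupied, and suppose that this is so. Then $\Om p$ holds. Formula $\At p$ fails, because a vacancy is compatible with whatever is seen in finitely many rooms.

Our canonical model is also a hotel. In each room we leave a note with a set of formulae written on it, subject to two rules.
\begin{enumerate}
\item[(a)] With finitely many exceptions, a note lists exactly those $\phi$ for which $\Om\phi$ is meant to hold.
\item[(b)] A formula of the form $\At\phi$ may appear on a note only if it is meant to hold.
\end{enumerate}
A visitor who reads all notes recovers the list in (a) by ignoring the finitely many dissenters. A visitor who reads finitely many notes may have met only exceptions, and can rely only on rule (b). Yet this is enough for her to learn everything attainable. If $\At\phi$ is meant to hold, then so is $\Om\At\phi$ by the axioms, and hence $\At\phi$ is written in almost every room.

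\subsection{Related Semantics and Logical Systems}

The axioms are those of the single-agent case of Artemov's logic $\mathsf{S5}_n^J$ of justified common knowledge~\cite{a06}, in whose Kripke models the S4 modality has a preorder of its own. In the evidence semantics, $\At$ is instead the interior operator of the topology generated by the equivalence classes. Majer, Manoorkar, Poiger, and Sedl\'ar discuss this topology for groups of agents~\cite[Example~2.4]{mmps26}. Baltag and van Benthem~\cite{bb25} study a related contrast between exact and approximate information in a richer topological language. We use no results of these papers.

Two features of our construction have precedents. Sequences that stabilize are a familiar way to pass from Kripke frames to topological and neighbourhood models. They occur in the completeness proofs for S4 over the Cantor space by Mints~\cite{m99} and by Aiello, van Benthem, and Bezhanishvili~\cite{abb03}, and in Kudinov's work on products~\cite{k12}. Rule (a) is a variant of this idea. Canonical worlds that combine a maximal consistent set with auxiliary functions are used, for example, by Wang and Fan~\cite{wf14}. What we add is the observation that, under rules (a) and (b), one such function encodes both modalities by equivalence relations.

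\subsection{Outline}

Sections~\ref{syntax} and~\ref{axioms} recall the semantics and the axioms from~\cite{nt21} and record two consequences of the axioms. Section~\ref{soundness} checks soundness. Section~\ref{canonical} states the completeness theorem and introduces the new model, and Section~\ref{completeness} proves the theorem. Section~\ref{conclusion} comments on the size of the evidence set.

\section{Syntax and Semantics}\label{syntax}

Fix a nonempty set of propositional variables, of any cardinality.

\begin{definition}
Language $\Phi$ is generated from the propositional variables $p$ by
$$\phi := p \mid \neg\phi \mid \phi\to\phi \mid \At\phi \mid \Om\phi.$$
\end{definition}

\begin{definition}
An evidence model $\langle W,E,\{\sim_e\}_{e\in E},\pi\rangle$ consists of a set $W$ of worlds, an evidence set $E$, an equivalence relation $\sim_e$ on $W$ for every $e\in E$, and a set $\pi(p)\subseteq W$ for every propositional variable $p$.
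\end{definition}

For $F\subseteq E$, notation $w\sim_F u$ means that $w\sim_e u$ for all $e\in F$. Each $\sim_F$ is an equivalence relation on $W$.

\begin{definition}\label{sat}
Satisfaction at a world $w$ of an evidence model is given by these clauses:
\begin{enumerate}
\item $w\Vdash p$ iff $w\in\pi(p)$;
\item $w\Vdash\neg\phi$ iff $w\nVdash\phi$;
\item $w\Vdash\phi\to\psi$ iff $w\nVdash\phi$ or $w\Vdash\psi$;
\item $w\Vdash\At\phi$ iff, for some finite $F\subseteq E$, all worlds $u$ with $w\sim_F u$ satisfy $\phi$;
\item $w\Vdash\Om\phi$ iff all worlds $u$ with $w\sim_E u$ satisfy $\phi$.
\end{enumerate}
\end{definition}

\section{Axioms}\label{axioms}

The system of Naumov and Tao has as axioms the propositional tautologies in $\Phi$ and the following schemes:
\begin{enumerate}
\item Truth: $\Om\phi\to\phi$;
\item Positive Introspection: $\At\phi\to\At\At\phi$;
\item Negative Introspection: $\neg\Om\phi\to\Om\neg\Om\phi$;
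\item Distributivity: $\M(\phi\to\psi)\to(\M\phi\to\M\psi)$, for $\M\in\{\At,\Om\}$;
\item Monotonicity: $\At\phi\to\Om\phi$.
\end{enumerate}
Its \emph{theorems} are obtained from the axioms by Modus Ponens and by Necessitation, which leads from $\phi$ to $\At\phi$. For $Z\subseteq\Phi$, notation $Z\vdash\phi$ means that $\phi$ lies in the least set that contains $Z$ and all theorems and is closed under Modus Ponens. Set $Z$ is \emph{consistent} if it does not derive both a formula and its negation.

We use two standard facts of propositional reasoning, see~\cite[Section~4.2]{brv01}. First, a maximal consistent set $X$ contains all theorems, contains $\neg\phi$ iff $\phi\notin X$, and contains $\phi\to\psi$ iff $\phi\notin X$ or $\psi\in X$. In particular, it is closed under Modus Ponens. The second fact is \emph{Lindenbaum's lemma}: if $Z\nvdash\phi$, then some maximal consistent set includes $Z$ and omits $\phi$.

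From now on, letters $X$ and $Y$ always denote maximal consistent sets. We put
$$X^\At=\{\phi\mid\At\phi\in X\},\qquad X^\Om=\{\phi\mid\Om\phi\in X\}.$$

\begin{lemma}\label{inclusions}
$X^\At\subseteq X^\Om\subseteq X$. Moreover, if $\At\phi\in X$, then $\At\phi\in X^\At$.
\end{lemma}
\begin{proof}
The three claims restate Monotonicity, Truth, and Positive Introspection.
\end{proof}

\begin{lemma}\label{same}
If $X^\Om\subseteq Y$, then $X^\Om=Y^\Om$.
\end{lemma}
\begin{proof}
If $\Om\phi\notin X$, then Negative Introspection gives $\neg\Om\phi\in X^\Om\subseteq Y$, so $\Om\phi\notin Y$. Thus, $Y^\Om\subseteq X^\Om$. By Lemma~\ref{inclusions}, it follows that $Y^\Om\subseteq X$. Hence, the same argument applies with $X$ and $Y$ exchanged and gives $X^\Om\subseteq Y^\Om$.
\end{proof}

\section{Soundness}\label{soundness}

The argument in this section is the routine one from~\cite{nt21}, included to keep the paper self-contained.

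\begin{theorem}[strong soundness]\label{sound}
If $Z\vdash\phi$, then $\phi$ holds at every world of every evidence model at which all members of $Z$ hold.
\end{theorem}
\begin{proof}
Modus Ponens preserves truth at a world, so it is enough to show that theorems hold at all worlds. Tautologies clearly do. Truth, Negative Introspection, and Distributivity for $\Om$ hold because $\Om$ is the Kripke modality of the equivalence relation $\sim_E$.

Call a finite set $F$ as in clause~4 of Definition~\ref{sat} a \emph{witness}. If $F$ witnesses $\At\phi$ at $w$, then it does so throughout the $\sim_F$-class of $w$, and hence it witnesses $\At\At\phi$ at $w$. This class includes the $\sim_E$-class of $w$, so also $w\Vdash\Om\phi$. This proves Positive Introspection and Monotonicity. If $F$ and $G$ witness $\At(\phi\to\psi)$ and $\At\phi$ at $w$, then $F\cup G$ witnesses $\At\psi$ at $w$, which proves Distributivity for $\At$. Finally, if $\phi$ holds at all worlds, then $\varnothing$ witnesses $\At\phi$ at all worlds, which justifies Necessitation.
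\end{proof}

\section{Canonical Model}\label{canonical}

The next statement is the completeness theorem of~\cite{nt21}, with the addition that the infinite evidence set can be chosen in advance. The reader may take $E=\mathbb{N}$.

\begin{theorem}[strong completeness]\label{complete}
Let $E$ be any infinite set. If $Z\subseteq\Phi$, $\phi\in\Phi$, and $Z\nvdash\phi$, then some world of an evidence model with evidence set $E$ satisfies all members of $Z$ and does not satisfy $\phi$.
\end{theorem}

Fix an infinite set $E$. One model will serve for all $Z$ and $\phi$. In the terms of Section~\ref{hotel}, set $X$ below consists of the formulae that are meant to hold, and $f(e)$ is the note in room~$e$.

\begin{definition}\label{worlds}
$W$ is the set of all pairs $(X,f)$, where $X$ is a maximal consistent set and $f$ is a function from $E$ to subsets of $\Phi$, such that
\begin{enumerate}
\item[\textup{(a)}] $f(e)=X^\Om$ for all but finitely many $e\in E$;
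\item[\textup{(b)}] for all $e\in E$ and $\phi\in\Phi$, if $\At\phi\in f(e)$, then $\At\phi\in X$.
\end{enumerate}
\end{definition}

\begin{definition}
Let $(X,f)\sim_e(Y,g)$ iff $f(e)=g(e)$, and let $\pi(p)=\{(X,f)\in W\mid p\in X\}$.
\end{definition}

Each $\sim_e$ is an equivalence relation, so $\langle W,E,\{\sim_e\}_{e\in E},\pi\rangle$ is an evidence model.

\section{Completeness}\label{completeness}

To refute a modal formula at a world, we need a suitable maximal consistent set and a function to go with it. The set comes from the usual existence lemma.

\begin{lemma}\label{existence}
If $\M\in\{\At,\Om\}$ and $\M\phi\notin X$, then there is $Y$ such that $X^\M\subseteq Y$ and $\phi\notin Y$.
\end{lemma}
\begin{proof}
Set $X^\At$ contains all theorems by Necessitation, and so does its superset $X^\Om$. Both sets are closed under Modus Ponens by Distributivity. Thus, $\phi\notin X^\M$ implies $X^\M\nvdash\phi$, and Lindenbaum's lemma provides $Y$.
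\end{proof}

The function is obtained by keeping finitely many notes and overwriting the others.

\begin{lemma}\label{overwrite}
Suppose that $(X,f)\in W$, $X^\At\subseteq Y$, and $F\subseteq E$ is finite. Let
$$g(e)=\begin{cases} f(e), & \text{if } e\in F,\\ Y^\Om, & \text{if } e\in E\setminus F.\end{cases}$$
Then $(Y,g)\in W$ and $(X,f)\sim_F(Y,g)$.
\end{lemma}
\begin{proof}
Only condition (b) needs checking. Let $\At\phi\in g(e)$. If $e\notin F$, then $\At\phi\in Y^\Om\subseteq Y$ by Lemma~\ref{inclusions}. If $e\in F$, then $\At\phi\in X$ by condition (b) for $(X,f)$, and hence $\At\phi\in X^\At\subseteq Y$ by Lemma~\ref{inclusions} and the assumption on $Y$.
\end{proof}

\begin{lemma}\label{truth}
For all $(X,f)\in W$ and $\phi\in\Phi$, we have $(X,f)\Vdash\phi$ iff $\phi\in X$.
\end{lemma}
\begin{proof}
We argue by induction on $\phi$, for all worlds at once. Variables are covered by the definition of $\pi$, and negations and implications by the Boolean properties of maximal consistent sets. In the two modal cases, the induction hypothesis says that a world $(Y,g)$ satisfies $\psi$ iff $\psi\in Y$.

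\medskip
\noindent Case I: $\phi=\At\psi$.

\smallskip
\noindent$(\Rightarrow)$ Let $\At\psi\notin X$. By Lemma~\ref{existence}, there is $Y\supseteq X^\At$ with $\psi\notin Y$. For every finite $F\subseteq E$, Lemma~\ref{overwrite} gives a world $(Y,g)\sim_F(X,f)$, and this world does not satisfy $\psi$. Therefore, $(X,f)\nVdash\At\psi$.

\smallskip
\noindent$(\Leftarrow)$ Let $\At\psi\in X$. Then $\At\psi\in X^\Om$ by Lemma~\ref{inclusions}. Since $E$ is infinite, condition (a) gives $e\in E$ with $f(e)=X^\Om$. Consider any world $(Y,g)\sim_e(X,f)$. We have $\At\psi\in f(e)=g(e)$, so $\At\psi\in Y$ by condition (b). Hence, $\psi\in Y^\At\subseteq Y$ by Lemma~\ref{inclusions}. Therefore, the set $\{e\}$ witnesses $(X,f)\Vdash\At\psi$.

\medskip
\noindent Case II: $\phi=\Om\psi$.

\smallskip
\noindent$(\Rightarrow)$ Let $\Om\psi\notin X$. By Lemma~\ref{existence}, there is $Y\supseteq X^\Om$ with $\psi\notin Y$. Then $X^\At\subseteq Y$ by Lemma~\ref{inclusions}, so Lemma~\ref{overwrite} applies to the set $F=\{e\in E\mid f(e)\neq X^\Om\}$, which is finite by condition (a). The resulting function $g$ is $f$ itself, because $Y^\Om=X^\Om$ by Lemma~\ref{same}. Thus, $(Y,f)$ is a world. It is $\sim_E$-equivalent to $(X,f)$ and does not satisfy $\psi$. Therefore, $(X,f)\nVdash\Om\psi$.

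\smallskip
\noindent$(\Leftarrow)$ Let $\Om\psi\in X$, and consider any world $(Y,g)\sim_E(X,f)$. Since $E$ is infinite, some $e\in E$ avoids the finitely many exceptions that condition (a) allows for these two worlds. Then
$$\psi\in X^\Om=f(e)=g(e)=Y^\Om\subseteq Y,$$
where the last inclusion is from Lemma~\ref{inclusions}. Therefore, $(X,f)\Vdash\Om\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{complete}]
By Lindenbaum's lemma, there is $X\supseteq Z$ with $\phi\notin X$. Let $f$ be the constant function on $E$ with value $X^\Om$. Since $X^\Om\subseteq X$, the pair $(X,f)$ meets both conditions of Definition~\ref{worlds}. By Lemma~\ref{truth}, this world satisfies all members of $Z$ and does not satisfy $\phi$.
\end{proof}

\section{Conclusion}\label{conclusion}

We have proved the theorem of Naumov and Tao with a model that requires no unravelling and no recursion. Omniscience is recorded in the value that a function takes almost everywhere, and attainable knowledge in a constraint on each of its values.

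The proof uses nothing about the evidence set except that it is infinite, and this assumption cannot be dropped. If $E$ is finite, then $\Om p\to\At p$ holds in every model with evidence set $E$. This formula fails in the full hotel of Section~\ref{hotel}, so it is not derivable, by Theorem~\ref{sound}. Thus, the system is strongly complete for the models with a given evidence set exactly when that set is infinite.

\end{document}
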